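# Global convergence of autoencoder-based model reduction for parametric ordinary differential equations: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct, self-contained proof of the global error bound of Ballini, Gambarini, Fumagalli, Formaggia, Scotti and Zunino for reduced-order models with learned latent dynamics. Dividing the two polynomials of a linear multistep scheme writes it as Forward Euler plus a remainder, and Grönwall's inequality then gives the bound. The proof covers every convergent linear multistep scheme. It quotes no convergence theorem and never differentiates a neural network. It also allows the approximation errors and the timestep to vanish at unrelated rates. A zero training loss alone does not imply convergence, as we show by an example. The same identity proves that it does when the networks are uniformly Lipschitz and bounded at the origin.

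## 1 Introduction

Large systems of ordinary differential equations (ODEs) arise whenever an evolution problem is discretized in space. If the system has to be solved for many values of a parameter, it is attractive to compress the state with an autoencoder, advance a small learned ODE, and decode the result. Such a model carries the errors of three neural networks and of a time integration scheme.

Several works estimate these errors. Farenga et al. [5] analyze latent models advanced by explicit Runge–Kutta schemes, and the propagation of one-step errors is studied in [6, 15]. The Euler scheme with an inexact right-hand side is treated in [2]. For linear multistep losses, the accuracy of the learned right-hand side is investigated in [4, 10]. The experiments in [13] show that a learned ODE may be tied to its training timestep.

The closest work is that of Ballini et al. [1], who introduce the Dynamical Reduced Embedding (DRE) method. Their main result, Theorem 6, bounds the global error and concludes that it tends to zero. We know of no proof other than theirs. It solves the ODE whose right-hand side is the network, compares this solution with the exact one, and quotes the classical convergence theorem for multistep schemes on the learned ODE. A separate discussion of the training supports the limit.

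For one fixed smooth network, this derivation of the bound is short once the classical theorem is granted. However, it puts derivatives of the network into the error constant. These need not exist for the PReLU networks used in [1], and the limit requires controlling the constant as the networks vary.

Here we remove the need for all of this. We insert into the scheme a solution of the *exact* reduced equation, so that the network enters the error equation only as a bounded forcing. The bound and the limit are then read off a single identity, proved in a few lines.

The tools are classical. Inverting a multistep formula by a power series with bounded coefficients is the device of Dahlquist's theory as presented by Henrici [3, 8]. Reading the quotient of the two polynomials as a quadrature rule is standard for Volterra equations [11, 14]. The kinship between strongly stable and one-step schemes is the subject of [9]. Our contribution is to observe that, once Forward Euler is subtracted, the remainder fits into a margin already present in the bound of [1].

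Section 2 fixes the setting and Section 3 derives the identity. Section 4 proves the convergence theorem and then discusses the training. A routine estimate of the starting values is given in Appendix A.

## 2 Problem setup

Let $\mu$ range over a compact set $\mathcal P$. Let $u_N(t;\mu)\in\mathbb R^N$, continuous on $[0,T]\times\mathcal P$, solve the full-order ODE with initial value $u_{N0}(\mu)$. As in [1], an encoder $\Psi'$ and a decoder $\Psi$ reduce it exactly to an ODE of size $n$:

$$
\dot u_n=F_n(u_n;\mu),\qquad u_n(0)=\Psi'(u_{N0}),\qquad u_N=\Psi(u_n). \tag{1}
$$

We usually omit $\mu$. We write $h=\Delta t$ and $t_k=kh$ for $0\le k\le K=\lfloor T/h\rfloor$. An $S$-step scheme, applied to a right-hand side $G$, has residual

$$
\mathscr L^k(x;G,h)=\sum_{p=0}^S\alpha_p x^{k-p}-h\sum_{p=0}^S\beta_p G(x^{k-p}),\qquad S\le k\le K. \tag{2}
$$

The DRE method replaces the three maps in (1) by networks and computes

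$$
\mathfrak u_n^0=N_{\Psi'}(u_{N0}),\qquad \mathscr L^k(\mathfrak u_n;N_{F_n},h)=0,\qquad \mathfrak u_N^k=N_\Psi(\mathfrak u_n^k). \tag{3}
$$

For implicit schemes, our estimates apply to any solution of (3). The global error is

$$
E=\sup_{\mu\in\mathcal P}\ \max_{0\le k\le K}\|u_N(t_k;\mu)-\mathfrak u_N^k(\mu)\|.
$$

We make the setting of [1] explicit as follows.

**(A1) Exact maps.** The maps $\Psi'$, $\Psi$, $F_n$ are continuous. On $\mathbb R^n$, the maps $\Psi$ and $F_n(\cdot;\mu)$ have positive Lipschitz constants $L_\Psi$ and $L_{F_n}$.

**(A2) Networks.** The networks are Lipschitz, as they are for ReLU, PReLU and ELU activations. Their errors have positive upper bounds

$$
\|N_{\Psi'}-\Psi'\|\le\varepsilon_{\Psi'},\qquad \|N_\Psi-\Psi\|\le\varepsilon_\Psi,\qquad \|N_{F_n}-F_n\|\le\varepsilon_{F_n}.
$$

Theorem 1 uses these bounds only at the points where the method evaluates the networks.

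**(A3) Scheme.** The scheme is convergent of order $P\ge1$ in the usual algebraic sense [7, Chapter III]. Setting $\alpha(\zeta)=\sum_p\alpha_p\zeta^p$ and $\beta(\zeta)=\sum_p\beta_p\zeta^p$, this means:

- $\alpha$ has no zeros in $|\zeta|<1$ and only simple zeros on $|\zeta|=1$;
- the formula is exact for polynomials of degree at most $P$, so in particular $\alpha(1)=0$ and $\beta(1)=-\alpha'(1)$.

The starting values are determined by the auxiliary conditions of [1, Section 6.2], or by a Runge–Kutta formula of order at least $P-1$.

The scheme is *strongly stable* if $1$ is the only zero of $\alpha$ on the unit circle. This holds for Forward Euler (FE), all Adams schemes and all convergent BDF schemes. We write $F_n\in\mathcal C^P$ if its state derivatives up to order $P$ are continuous in the state and in $\mu$. Neither property is assumed unless stated.

### 2.1 Detailed outline

- **Proposition 1.** *Summed form.* The error of a multistep scheme satisfies the error equation of FE up to an explicit remainder.
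- **Theorem 1.** *Global convergence.* The bound of [1] holds, and $E\to0$ whenever the approximation errors and $\Delta t$ tend to zero.
- **Example 1 and Theorem 2.** *Training.* In [1], the vanishing of the approximation errors is attributed to exact minimization of the loss. Taken literally this implication is false, so we do not prove it as stated. We prove convergence from the loss under a uniform bound on the networks.

## 3 Analysis of the time discretization error

In this section, $F$ is any $L$-Lipschitz right-hand side and $z$ solves $\dot z=F(z)$ on $[0,T]$. We may always take $q=1$, and we may take $q=P$ if $F\in\mathcal C^P$.

The letter $C$ denotes constants depending only on the scheme, $T$, $F$ and a bound for $\|z(0)\|$. For $q=1$, they depend on $F$ and $z$ only through $L$ and a bound for $\|F(z(0))\|$.

### 3.1 Preliminary properties

We use Grönwall's inequality in the following form. If $\phi\ge0$ is piecewise continuous and $a,\lambda,\varepsilon\ge0$, then

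$$
\phi(t)\le a+\int_0^t(\lambda\phi+\varepsilon)\,ds\ \text{ on }[0,T]
\quad\Longrightarrow\quad
\phi\le e^{\lambda T}\Big(a+\varepsilon\int_0^Te^{-\lambda s}\,ds\Big). \tag{4}
$$

Indeed, the right-hand side $y$ of the hypothesis satisfies $(e^{-\lambda t}y)'\le\varepsilon e^{-\lambda t}$ almost everywhere. Applied to step functions, (4) covers sequences with $\phi_k\le a+h\sum_{j<k}(\lambda\phi_j+\varepsilon)$. If the sum includes $j=k$ and $h\lambda\le1/2$, we first move $h\lambda\phi_k$ to the left, at the price of a factor $2$.

Taylor's formula and (A3) bound the truncation error, because $z^{(q)}$ is Lipschitz:

$$
\|\mathscr L^k((z(t_j))_j;F,h)\|\le Ch^{q+1}. \tag{5}
$$

If $z(0)=\mathfrak u_n^0$, $\|N_{F_n}-F\|\le\varepsilon$ and $h\le1/C$, the starting values satisfy (see Appendix A)

$$
\max_{k<S}\|\mathfrak u_n^k-z(t_k)\|\le C(h\varepsilon+h^q). \tag{6}
$$

### 3.2 Summed form of the scheme

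For FE, the quotient $\beta/\alpha$ equals $\zeta/(1-\zeta)$. For a general scheme, we define $r(\zeta)=\sum_{j\ge0}r_j\zeta^j$ by

$$
\frac{\beta(\zeta)}{\alpha(\zeta)}=\frac{\zeta}{1-\zeta}+r(\zeta). \tag{7}
$$

Both fractions have a simple pole of residue $-1$ at $\zeta=1$, so $r$ is regular there. Hence $1/\alpha$, $r$ and $r/(1-\zeta)$ have no poles inside the unit circle and at most simple poles on it. By partial fractions, *these three functions have bounded Taylor coefficients*. For a strongly stable scheme, $r$ has no poles in the closed unit disc, and so $\sum_j|r_j|<\infty$.

**Proposition 1 (Summed form).** *Let $x^0,\dots,x^K\in\mathbb R^n$, and let $G$ satisfy $\|G(x^k)-F(x^k)\|\le\varepsilon$ for all $k$. Set $d^k=x^k-z(t_k)$, $f^k=G(x^k)-F(z(t_k))$ and*

$$
\rho=h\varepsilon+h^q+\max_{k<S}\|d^k\|+\sum_{k=S}^K\|\mathscr L^k(x;G,h)\|.
$$

*Then, for $h\le1/C$ and $0\le k\le K$,*

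$$
d^k=h\sum_{j<k}f^j+h\sum_{j\le k}r_{k-j}f^j+b^k,\qquad\|b^k\|\le C\rho, \tag{8}
$$

$$
\|d^k\|+\|f^k\|\le C(\varepsilon+\rho). \tag{9}
$$

*Proof.* Note that $\|f^k\|\le L\|d^k\|+\varepsilon$. Let $s^k=\sum_p(\alpha_pd^{k-p}-h\beta_pf^{k-p})$, where terms with a negative index are zero. For $k<S$ we have $\|s^k\|\le C\rho$. For $k\ge S$, $s^k$ is the residual of $x$ minus that of $z$. Thus (5) gives $\sum_k\|s^k\|\le C\rho$.

As power series modulo $\zeta^{K+1}$, we have $\alpha d=h\beta f+s$. Dividing by $\alpha$ and using (7) gives (8) with $b=s/\alpha$. The bound on $b$ holds because $1/\alpha$ has bounded coefficients.

Since the $r_j$ are bounded, (8) implies $\|d^k\|\le C\rho+Ch\sum_{j\le k}(L\|d^j\|+\varepsilon)$. Then (4) gives (9). ∎

## 4 Approximation by neural networks

### 4.1 Global convergence

We call a constant *independent of the networks* if one value serves for all networks with $\varepsilon_{\Psi'}\le1$.

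**Theorem 1 (Global convergence).** *Assume (A1)–(A3).*

*(i) There are $C_1,\Delta t_0>0$ such that, for $\Delta t\le\Delta t_0$,*

$$
E\le L_\Psi(\varepsilon_{\Psi'}+\varepsilon_{F_n}T)e^{L_{F_n}T}+L_\Psi C_1\Delta t^P+\varepsilon_\Psi. \tag{10}
$$

*(ii) If $F_n\in\mathcal C^P$ and the scheme is strongly stable, then $C_1$ and $\Delta t_0$ can be chosen independent of the networks.*

*(iii) $E\to0$ along every sequence of networks and timesteps for which $\varepsilon_{\Psi'},\varepsilon_\Psi,\varepsilon_{F_n},\Delta t\to0$.*

*Proof.* Write $L=L_{F_n}$ and $\varepsilon=\varepsilon_{F_n}$. Apply Proposition 1 with $F=F_n$, $G=N_{F_n}$, $x=\mathfrak u_n$ and $z(0)=\mathfrak u_n^0$. By (6), $\rho\le C(h\varepsilon+h^q)$. The constants $C$ are uniform in $\mu$, by compactness, and independent of the networks.

By (4), $\|z-u_n\|\le\varepsilon_{\Psi'}e^{LT}$. Therefore

$$
\|u_N(t_k)-\mathfrak u_N^k\|\le L_\Psi\varepsilon_{\Psi'}e^{LT}+L_\Psi\|d^k\|+\varepsilon_\Psi. \tag{11}
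$$

Together with (9), this proves (iii).

Let $R=\max_k\|h\sum_{j\le k}r_{k-j}f^j+b^k\|$ be the size of the remainder in (8). Then $\|d^k\|\le R+h\sum_{j<k}(L\|d^j\|+\varepsilon)$, and (4) gives

$$
\|d^k\|\le(\varepsilon T+R-\gamma\varepsilon)e^{LT},\qquad \gamma=T-\int_0^Te^{-Ls}\,ds>0.
$$

In view of (11), the bound (10) holds as soon as

$$
R\le\gamma\varepsilon+Ch^P. \tag{12}
$$

In case (ii), we take $q=P$. The $r_j$ are summable, so (8) and (9) give $R\le Ch\varepsilon+Ch^P$. Hence (12) holds once $Ch\le\gamma$.

In the general case (i), we take $q=1$ and let $C'$ denote constants that may depend on the networks and on $\varepsilon$. Let $\nabla$ be the backward difference, that is, multiplication by $1-\zeta$. Set $V_k=\sum_{j\le k}\|\nabla f^j\|$. Then

$$
V_k\le C'+C'\sum_{j\le k}\|\nabla d^j\|,\qquad \|\nabla d^j\|\le C'h(1+V_j).
$$

The first inequality holds because $\|f^0\|\le\varepsilon$ and $N_{F_n}$, $F_n$, $z$ are Lipschitz. The second follows by applying $\nabla$ to (8), since $\|b^j\|\le C'h$. Combining them and using (4), we get $V_K\le C'$ for small $h$. Finally,

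$$
rf=\frac{r}{1-\zeta}\,\nabla f,
$$

and the first factor has bounded coefficients. So $R\le C'h$, and (12) holds once $C'h\le\gamma\varepsilon$. ∎

**Remark 1 (The constants).** In (i), the threshold $\Delta t_0$ may depend on the networks and on $\varepsilon_{F_n}$. Below it, the margin $\gamma\varepsilon$ absorbs the whole discretization error, which is why no smoothness is needed. Uniform accuracy of order $P$ is the content of (ii). With larger factors in front of the approximation errors, it holds for every scheme in (A3): if $F_n\in\mathcal C^P$, then (9) and (11) give

$$
E\le CL_\Psi(\varepsilon_{\Psi'}+\varepsilon_{F_n}+\Delta t^P)+\varepsilon_\Psi\qquad\text{for }\Delta t\le1/C,
$$

with $C$ independent of the networks.

**Remark 2 (Smooth networks).** Suppose that $N_{F_n}\in\mathcal C^P$, as the argument of [1] tacitly requires. Then (6) and (9), with $F=G=N_{F_n}$ and $\varepsilon=0$, are exactly the classical estimate quoted there. With (4), they give (10) with a constant and a threshold depending only on the learned ODE, as in [1]. That version, including its limiting cases $\varepsilon_{F_n}=0$ and $L_{F_n}=0$, thus also follows from Proposition 1.

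**Remark 3 (Weakly stable schemes).** Strong stability cannot be omitted from (ii). Take $F_n=(1,0)$, $u_n(0)=0$ and an exact isometric autoencoder. Use the convergent scheme

$$
x^k-x^{k-2}=h\big(3G(x^{k-1})-G(x^{k-2})\big),
$$

started by FE. Let $N_{F_n}(x)=(1,\varepsilon\varphi(x_1))$, where $\varphi$ interpolates linearly the values $\varphi(t_k)=(-1)^k$. For even $k$, the error is $2\varepsilon t_k$. Choosing $L_{F_n}$ with $e^{L_{F_n}T}<2$ and $\varepsilon_{\Psi'},\varepsilon_\Psi$ small, we see that (10) fails for any fixed $C_1$ as $h\to0$. The mechanism is related to Spijker's example, see [12].

### 4.2 Training

We consider the fully data-driven training, which is the one used in the proof in [1]. Let $\tau=\Delta t_{\rm train}$, let $\mathrm v_i^j$ be the computed approximation of $u_N(j\tau;\mu_i)$, and set $y_i^j=N_{\Psi'}(\mathrm v_i^j)$. The loss is a positively weighted sum of the squares of the norms appearing in

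$$
\delta=\max_i\Big(\max_j\|\mathrm v_i^j-N_\Psi(y_i^j)\|+\sum_{j\ge S}\|\mathscr L^j(y_i;N_{F_n}(\cdot;\mu_i),\tau)\|\Big).
$$

In [1, Section 6.1.3], the global minimum of the loss is taken to be zero, which means $\delta=0$. This alone does not give convergence.

**Example 1 (Zero loss without convergence).** Let $u_N=(t,\mu,0)$. Encode by dropping the last coordinate and decode by restoring it, so that $F_n=(1,0)$. Use FE throughout, and let

$$
N_{F_n}(x)=\big(\min\{1,|2x_1/\tau-1|\},\,0\big).
$$

This is a ReLU network with three hidden neurons, and it can be embedded in arbitrarily large ones. It equals $F_n$ whenever $x_1=j\tau$, so the loss is zero for every set of parameter samples. With $\Delta t=\tau/2$, however, the computed solution reaches $x_1=\tau/2$ in one step and stays there. Hence $E\to T$ as $\tau\to0$.

The Lipschitz constant in this example is $2/\tau$. Once such growth is excluded, Proposition 1 gives convergence directly from the loss, with no need to show that the networks approach $\Psi'$, $\Psi$ and $F_n$.

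We measure the quality of the data by a number $\eta$ with the following property: for each $\mu\in\mathcal P$ there is an index $i$ such that

$$
\|\mu-\mu_i\|\le\eta,\qquad \|\mathrm v_i^j-u_N(t;\mu)\|\le\eta\quad\text{whenever }t\in[0,T],\ |t-j\tau|\le S\tau. \tag{13}
$$

Suppose that the full-order scheme converges uniformly in $\mu$, that the samples become dense in $\mathcal P$, and that $\tau\to0$. Then we can take $\eta\to0$, by the uniform continuity of $u_N$.

**Theorem 2 (Convergence from the loss).** *Assume (A3). Suppose that the Lipschitz constants of the three networks, with respect to all their inputs, and the norms of their values at the origin are at most $\Lambda$. Then, for $\Delta t,\Delta t_{\rm train}\le1/C_\Lambda$,*

$$
E\le C_\Lambda(\Delta t+\Delta t_{\rm train}+\eta+\delta),
$$

*where $C_\Lambda$ depends on the networks only through $\Lambda$. In particular, for fixed $\Lambda$ and zero loss, $E\to0$ as $\Delta t,\Delta t_{\rm train},\eta\to0$.*

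*Proof.* Fix $\mu$ and choose $i$ as in (13). We apply (9) twice, with $q=1$, $F=N_{F_n}(\cdot;\mu)$ and $z(0)=\mathfrak u_n^0$.

First take $x=\mathfrak u_n$, $G=F$ and $\varepsilon=0$. By (6), we obtain $\|\mathfrak u_n^k-z(t_k)\|\le C_\Lambda h$.

Next take $x=y_i$, step $\tau$, $G=N_{F_n}(\cdot;\mu_i)$ and $\varepsilon=\Lambda\eta$. By (13) with $t=0$, the starting errors are at most $\Lambda\eta+C_\Lambda\tau$. The residuals sum to at most $\delta$. Hence $\|y_i^j-z(j\tau)\|\le C_\Lambda(\tau+\eta+\delta)$.

For $j=\lfloor t_k/\tau\rfloor$ we also have $\|z(t_k)-z(j\tau)\|\le C_\Lambda\tau$. The claim now follows from

$$
\|\mathfrak u_N^k-u_N(t_k)\|\le\Lambda\|\mathfrak u_n^k-y_i^j\|+\|N_\Psi(y_i^j)-\mathrm v_i^j\|+\|\mathrm v_i^j-u_N(t_k)\|,
$$

where the last two terms are at most $\delta$ and $\eta$. ∎

## 5 Conclusions

The global error bound for the DRE method follows from the splitting (7) and Grönwall's inequality, without derivatives of the networks. For smooth reduced dynamics and strongly stable schemes, its constants do not depend on the networks. For every convergent linear multistep scheme, the approximation errors and the timestep may vanish independently.

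Passing from the training loss to convergence requires an additional hypothesis, and the uniform bound in Theorem 2 suffices. It would be useful to know when practical training procedures provide such a bound.

## Appendix A. Starting values

We prove (6). In both starting procedures of (A3), the starting values are among the unknowns of a finite system with fixed coefficients,

$$
Y_l=\mathfrak u_n^0+h\sum_m a_{lm}N_{F_n}(Y_m). \tag{14}
$$

For a Runge–Kutta start, we collect the stages and the results of the first $S-1$ steps.

In the matrix formulation of [1, Section 6.2] we have $S=P$. The $P-1$ one-sided difference formulas of order $P$ and the first $P-1$ multistep equations involve only $\mathfrak u_n^0,\dots,\mathfrak u_n^{2P-2}$. Their left-hand sides vanish on constant sequences, so they define a square matrix acting on the differences $\mathfrak u_n^k-\mathfrak u_n^0$. This matrix is invertible, since otherwise the procedure would not determine the starting values even for a zero right-hand side. Inverting it and adding $Y_0=\mathfrak u_n^0$ gives (14).

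Let $\Phi(Y)$ be the right-hand side of (14) with $F$ in place of $N_{F_n}$, and let $A=\max_l\sum_m|a_{lm}|$. If $hAL\le1/2$, then $\Phi$ is a contraction with factor $1/2$ in the maximum norm. Its fixed point $Y^*$ therefore satisfies

$$
\|Y-Y^*\|\le2\|Y-\Phi(Y)\|\qquad\text{for every }Y. \tag{15}
$$

In particular, any solution of (14) lies within $2hA\varepsilon$ of $Y^*$. It remains to check that the starting values in $Y^*$ differ from $z(t_k)$ by $O(h^q)$.

- For $q=1$, apply (15) to the constant vector $Y_l=z(0)$, and use $z(t_k)-z(0)=O(h)$ for $k<S$.
- For $q=P$ and a Runge–Kutta start, each of the $S-1$ steps has local error $O(h^P)$, by the definition of order $P-1$.
- For $q=P$ and the auxiliary conditions, apply (15) to $Y_k=z(t_k)$, whose residual is $O(h^{P+1})$ by Taylor's formula. ∎
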